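# The Price of Recursion in the Domain- and Objective-Adaptive Frank-Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaiser and Sutter proposed to solve a convex problem with estimated domain and objective by taking one Frank-Wolfe step per new estimate. We determine how much accuracy this loses compared with solving every estimated problem exactly. Under a regularity condition, the error of the recursion is, to first order, a weighted average of the errors of the exact solutions. For parametric domains and objectives with quadratic growth, we show that the condition is also necessary. It holds for every Hausdorff-Lipschitz family of compact convex domains, at almost every parameter and linear perturbation of the objective. The error of the recursion is then asymptotically normal, with variance exactly $4/3$ times that of exact solving. For degenerate problems we identify the non-Gaussian limit. The ratio of the limiting second moments then has infimum $0$ and supremum $16/9$, so the recursion can even be the more accurate method. We also obtain confidence intervals for the optimal value from the iterates alone.

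**Keywords.** Frank-Wolfe Algorithm · Estimated Domains · Limit Theorems · Relative Efficiency · Distributionally Robust Control

## 1. Introduction

When linear minimization over a set is much cheaper than projection onto it, the Frank-Wolfe algorithm [2, 3] is a natural method for the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in D. \tag{P}$$

Here $D$ is a nonempty compact convex subset of a finite-dimensional Hilbert space $H$, and $f$ is convex and smooth. We write $P^\star$ for the optimal value and $X^\star$ for the solution set. In data-driven problems, $D$ and $f$ are known only through estimators $D_n$ and $f_n$ built from $n$ samples. Kaiser and Sutter [1] treat this situation with the following recursion.

> **Algorithm 1 (Recursive Adaptive Frank-Wolfe Algorithm [1]).** Starting from $x_0$, for $n=1,2,\dots$ compute
> $$s_n\in\operatorname*{arg\,min}_{s\in D_n}\langle s\mid\nabla f_n(x_{n-1})\rangle,\qquad x_n=x_{n-1}+\tfrac{2}{n+1}(s_n-x_{n-1}).$$

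They prove that estimation errors of order $n^{-r}$ lead to an optimization error of order $n^{-r}$.

**Our Setting.** The experiments in [1] compare the *recursive adaptive* error with the *best-case* error,

$$\mathrm{RA}_n=f(x_n)-P^\star,\qquad \mathrm{BC}_n=\min_{D_n}f-P^\star,$$

and find them similar. We ask for the exact relation between the two.

A linear objective suggests an answer. With $A_n=n(n+1)/2$, the recursion gives $A_nx_n=\sum_{k\le n}ks_k$. So if $f$ is known and linear, then $\mathrm{RA}_n$ equals

$$\overline{\mathrm{BC}}_n=\frac1{A_n}\sum_{k=1}^n k\,\mathrm{BC}_k .$$

For nonlinear $f$ there are two obstacles. First, the recursion can combine favorable parts of different domains. Second, at the usual rate $r=1/2$, even strong convexity only places $x_n$ within distance $O(n^{-1/4})$ of the solution, so curvature may contribute as much as the error itself. Both effects can destroy the formula (Remarks 2 and 3). We show that for estimators such as sample means they almost never do.

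**Contributions.**

- We prove the *averaging formula* $\mathrm{RA}_n=\overline{\mathrm{BC}}_n+o_P(n^{-r})$ for regular domain processes (Theorem 1). If the solution is unique, estimating the objective has no first-order effect.
- For parametric domains and quadratic growth, we characterize when the formula holds (Theorem 2). We prove that it holds generically, with no assumption on the boundaries of the domains (Theorem 3).
- We derive the joint limit law of the two errors and sharp bounds on their relative size (Theorems 4 and 5). The generic variance ratio is $4/3$, and post-processing removes almost all of this loss.
- For the robust control problem of [1], we obtain a central limit theorem at rate $n^{-1/2}$. The domain estimate in [1] corresponds to the rate $n^{-1/4}$.

**Related Work.** Frank-Wolfe methods with a sequentially estimated objective and a known domain are analyzed in [5, 6], and conditional gradient methods with sampled constraints in [7]. Like [1], these papers prove upper bounds. Yu, Henderson and Pasupathy [8] prove a central limit theorem for estimated objective values along a stochastic Frank-Wolfe recursion over a fixed set of probability measures. In our setting the first-order error comes from the moving domain.

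The best-case error belongs to the theory of sample average approximation. Its limit law was found by Shapiro [9], and the derivative formula in Proposition 1 goes back to Gol'shtein; see [10]. Comparisons of recursive methods with exact solving are available for projection-based methods [11, 12]. They concern iterates, assume a known domain, and rely on a smooth manifold of active constraints. Our generic result needs no such manifold and no differentiability of the solution map.

Several of our tools are familiar. Lemma 1 is the standard Frank-Wolfe estimate [3, 4] with its slack retained. Square-root stability under Hausdorff perturbations is classical [13], and generic quadratic growth is a known consequence of Alexandrov's theorem. The threshold in Theorem 2 parallels the $o_P(n^{-1/4})$ condition on nuisance estimators in semiparametric statistics [14]. Our confidence intervals follow the idea of standardized time series [15]. We know of no earlier limit law for a Frank-Wolfe method over an estimated domain.

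**Structure.** Section 2 states the assumptions. Section 3 proves the averaging formula and determines its scope. Section 4 derives the limit laws, and Section 5 applies them to two examples from [1]. Two auxiliary proofs are in the appendix.

**Notation.** We write $d_H$ for the Hausdorff distance, $h(x,K)$ for the distance from $x$ to $K$, and $\operatorname{aff}K$ for the affine hull. For a sequence $(a_k)$ we put $\bar a_n=A_n^{-1}\sum_{k\le n}ka_k$. Convergence in distribution is denoted by $\Rightarrow$. Random sets, functions and minimizers are assumed measurable, as in [1, Section 2].

## 2. Stochastic Formulation

### 2.1. Approximation Processes

**Assumption 1.** The sets $D_n$ are nonempty, compact and convex. A deterministic compact convex set $E$ contains $x_0$, $D$ and all $D_n$. On an open convex neighborhood of $E$, the functions $f$ and $f_n$ are differentiable and $f$ is convex. All their gradients are $L$-Lipschitz on $E$. Either $f_n=f$ for all $n$, or (P) has a unique solution.

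This assumption is in force throughout. We set $\Delta=\operatorname{diam}(E)$ and $G=\max_E\|\nabla f\|$. With $D_\infty=D$ and $f_\infty=f$, let

$$\delta_{k,l}=d_H(D_k,D_l)+\max_E\|\nabla f_k-\nabla f_l\|,\qquad \delta_k=\delta_{k,\infty}.$$

**Assumption 2.** There are $r\in(0,1)$ and a nondecreasing function $\omega\colon[0,1]\to[0,\infty)$ with $\omega(0+)=0$ such that

$$\mathbb E[\delta_{k,l}]\le k^{-r}\,\omega(1-k/l)\qquad\text{for all } k\in\mathbb N \text{ and } k\le l\le\infty .$$

For $l=\infty$ this is a convergence rate. For finite $l$ it says that a small fraction of additional data moves the estimator by a small fraction of its error.

### 2.2. Parametric Domains

For the limit laws we use a parametric model. Let $\Theta\subseteq\mathbb R^p$ be open. A *Lipschitz family* consists of nonempty compact convex sets $D(\theta)\subseteq E$, $\theta\in\Theta$, with

$$d_H(D(\theta),D(\theta'))\le\kappa\|\theta-\theta'\|.$$

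**Assumption 3.** Assumption 2 holds with $r=1/2$. Moreover, $D=D(\theta^\star)$ and $D_n=D(\theta_n)$ for a Lipschitz family. With $\theta_\infty=\theta^\star$, the estimators satisfy $\mathbb E\|\theta_k-\theta_l\|^2\le C(1/k-1/l)$ for $k\le l\le\infty$, and

$$\big(n^{-1/2}\lfloor nt\rfloor(\theta_{\lfloor nt\rfloor}-\theta^\star)\big)_{t\in[0,1]}\Rightarrow W$$

in the Skorokhod space, where $W$ is a Brownian motion with covariance matrix $\Sigma$.

The moment bound implies the domain part of Assumption 2, with $\omega(t)$ proportional to $\sqrt t$. By Donsker's theorem, means of i.i.d. samples with finite variance satisfy both conditions on $(\theta_n)$. So do their projections onto a closed convex subset of $\Theta$ with $\theta^\star$ in its interior, since projection is nonexpansive and almost surely active only finitely often.

## 3. Theoretical Analysis and Averaging Results

### 3.1. Analysis Tools

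Fix $x^\star\in X^\star$, and put $u^\star=\nabla f(x^\star)$ and $\ell(y)=\langle y-x^\star\mid u^\star\rangle$. Then $\ell\le f-P^\star$ on $E$, and $\ell\ge0$ on $D$.

**Localization Modulus.** For $t>0$ let

$$\rho(t)=t+\max\{h(x,X^\star): x\in E,\ h(x,D)\le t,\ f(x)\le P^\star+t\}.$$

This function is nondecreasing, and $\rho(0+)=0$ by compactness. Contracting $x$ towards its nearest point in $X^\star$ shows that $\rho(Mt)\le M\rho(t)$ for $M\ge1$.

We say that (P) has *quadratic growth* if $f(x)-P^\star\ge\alpha\|x-x^\star\|^2$ on $D$ for some $\alpha>0$. In that case, projecting onto $D$ gives $\rho(t)\le2t+\sqrt{(1+G)t/\alpha}$.

**Linearization Gap.** The next quantity measures how far the linearized objective can fall below the best-case error near the solutions.

**Definition 1.** For a nonempty compact convex set $K\subseteq E$ and $\tau>0$, let

$$\Gamma(K,\tau)=\sup\big\{\big(\min_Kf-P^\star-\ell(y)\big)_+ : y\in K,\ h(y,\operatorname{aff}X^\star)\le\tau\big\},$$

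with $\sup\emptyset=0$.

- The process $(D_n)$ is *regular* if $\Gamma(D_n,M\rho(n^{-r}))=o_P(n^{-r})$ for every $M>0$.
- The parameter $\theta^\star$ is *regular* if $\sup_{\|\theta-\theta^\star\|\le t}\Gamma(D(\theta),M\rho(t))=o(t)$ as $t\to0$, for every $M>0$.

Under Assumption 3, a regular parameter gives a regular process, because $\theta_n-\theta^\star=O_P(n^{-1/2})$.

### 3.2. Preliminaries and Intermediate Results

Let $z_k$ minimize $f$ over $D_k$, and define

$$b_k=f(z_k)-f(x_{k-1})-\langle z_k-x_{k-1}\mid\nabla f(x_{k-1})\rangle,\qquad \zeta_k=\langle z_k-s_k\mid\nabla (f_k-f)(x_{k-1})\rangle .$$

Then $b_k\ge0$ and $|\zeta_k|\le\Delta\delta_k$. We also have $|\mathrm{BC}_k-\mathrm{BC}_l|\le G\delta_{k,l}$, where $\mathrm{BC}_\infty=0$.

**Lemma 1.** For every $n$ we have $h(x_n,D)\le\bar\delta_n$ and

$$\ell(x_n)\le \mathrm{RA}_n\le\overline{\mathrm{BC}}_n-\bar b_n+\bar\zeta_n+\frac{2L\Delta^2}{n+1}. \tag{1}$$

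Under Assumption 2, both $h(x_n,X^\star)$ and $h(z_n,X^\star)$ are $O_P(\rho(n^{-r}))$.

*Proof.* The first claim follows from $x_n=\bar s_n$ and the convexity of $h(\cdot,D)$. The left inequality in (1) is the convexity of $f$. Since $x_k-x_{k-1}=(k/A_k)(s_k-x_{k-1})$ and $k^2\le2A_k$, smoothness gives

$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+k\big[f(x_{k-1})+\langle s_k-x_{k-1}\mid\nabla f(x_{k-1})\rangle\big]+L\Delta^2 .$$

The choice of $s_k$ implies $\langle s_k-z_k\mid\nabla f(x_{k-1})\rangle\le\zeta_k$. Hence the bracket is at most $f(z_k)-b_k+\zeta_k$, and summation proves (1).

Under Assumption 2, $\delta_n$ and $\bar\delta_n$ are $O_P(n^{-r})$. Thus $x_n$ and $z_n$ are admissible in the definition of $\rho(t)$ for some $t=O_P(n^{-r})$. ∎

### 3.3. Results on the Error of Algorithm 1

**Theorem 1 (Averaging Formula).** If Assumption 2 holds and $(D_n)$ is regular, then

$$\mathrm{RA}_n=\overline{\mathrm{BC}}_n+o_P(n^{-r}). \tag{2}$$

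*Proof.* The oracle outputs need not converge, so we work with their averages over long blocks. Fix $m\in\mathbb N$ and let $n\ge m$. Put $n_j=\lfloor jn/m\rfloor$ and $I_j=\{n_{j-1}+1,\dots,n_j\}$, and define

$$T_n=\frac1{A_n}\sum_{j=1}^m\sum_{k\in I_j}k\,\delta_{k,n_j}.$$

We have $|I_j|\le2n/m$, and $1-k/n_j\le1/j$ for $k\in I_j$. Therefore

$$\mathbb E[T_n]\le4\omega_mn^{-r},\qquad\text{where }\ \omega_m=\frac1m\sum_{j=1}^m\omega(1/j). \tag{3}$$

The number $m$ stays fixed until the last step.

*Lower bound.* Let $w_j=(A_{n_j}-A_{n_{j-1}})/A_n$, which tends to $(2j-1)/m^2$. The block average

$$\hat s_j=\frac{\sum_{k\in I_j}ks_k}{\sum_{k\in I_j}k}=\frac{A_{n_j}x_{n_j}-A_{n_{j-1}}x_{n_{j-1}}}{A_{n_j}-A_{n_{j-1}}}$$

is an affine combination of two iterates with bounded coefficients, and $\hat s_1=x_{n_1}$. By Lemma 1, $h(\hat s_j,\operatorname{aff}X^\star)=O_P(\rho(n^{-r}))$.

Let $y_j$ be the point of $D_{n_j}$ nearest to $\hat s_j$. Convexity of the distance function gives $\sum_jw_j\|y_j-\hat s_j\|\le T_n$. Since $\rho(t)\ge t$, it follows that $h(y_j,\operatorname{aff}X^\star)=O_P(\rho(n^{-r}))$. Regularity now yields $\ell(y_j)\ge \mathrm{BC}_{n_j}-o_P(n^{-r})$. As $x_n=\sum_jw_j\hat s_j$, we obtain

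$$\mathrm{RA}_n\ge\sum_jw_j\ell(\hat s_j)\ge\sum_jw_j\mathrm{BC}_{n_j}-GT_n-o_P(n^{-r})\ge\overline{\mathrm{BC}}_n-2GT_n-o_P(n^{-r}).$$

*Upper bound.* We show that $\bar\zeta_n\le\Delta T_n+o_P(n^{-r})$. This is trivial if $f_k=f$ for all $k$, so assume $X^\star=\{x^\star\}$. By Lemma 1, $x_k$ and $z_k$ tend to $x^\star$ in probability. They are bounded, so they also converge in mean.

Let $q_j$ be $f_{n_j}-f$, shifted by a constant so that $q_j(x^\star)=0$. For $k\in I_j$,

$$\zeta_k\le\Delta\delta_{k,n_j}+\delta_{n_j}\|z_k-x_{k-1}\|+\langle x_{k-1}-s_k\mid\nabla q_j(x_{k-1})\rangle .$$

Since $\nabla q_j$ is $2L$-Lipschitz,

$$k\langle x_{k-1}-s_k\mid\nabla q_j(x_{k-1})\rangle\le A_{k-1}q_j(x_{k-1})-A_kq_j(x_k)+kq_j(x_{k-1})+2L\Delta^2 .$$

The first two terms on the right telescope over $I_j$, and $|q_j(x)|\le\delta_{n_j}\|x-x^\star\|$. So $\sum_{k\in I_j}k(\zeta_k-\Delta\delta_{k,n_j})$ is at most $2L\Delta^2|I_j|$ plus

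$$\delta_{n_j}\Big[A_{n_{j-1}}\|x_{n_{j-1}}-x^\star\|+A_{n_j}\|x_{n_j}-x^\star\|+\sum_{k\in I_j}k\big(\|z_k-x_{k-1}\|+\|x_{k-1}-x^\star\|\big)\Big].$$

The bracket is $o_P(n^2)$ and $\delta_{n_j}=O_P(n^{-r})$. Since $r<1$, this proves the bound on $\bar\zeta_n$.

*Conclusion.* With (1), the two parts give $|\mathrm{RA}_n-\overline{\mathrm{BC}}_n|\le(2G+\Delta)T_n+o_P(n^{-r})$. By (3) and Markov's inequality, for every $\eta>0$,

$$\limsup_{n\to\infty}\mathbb P\big[n^r|\mathrm{RA}_n-\overline{\mathrm{BC}}_n|>\eta\big]\le8(2G+\Delta)\,\omega_m/\eta .$$

Finally, $\omega_m\to0$ as $m\to\infty$. ∎

**Remark 1.** (i) If the objective is estimated, an exact solver returns a minimizer $\hat z_n$ of $f_n$ over $D_n$. Then $0\le f(\hat z_n)-f(z_n)\le\delta_n\|\hat z_n-z_n\|=o_P(n^{-r})$, because both points tend to $x^\star$. So $\mathrm{BC}_n$ is still the right benchmark.

(ii) In Theorems 1 and 4, it suffices that $(D_n)$ almost surely agrees, from some index on, with a process satisfying Assumption 2 or 3, respectively. The exceptional terms change each weighted average in the proofs by $O(n^{-2})$.

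**Characterization.** We next determine when (2) holds in the parametric model. For this result, let $f$ be convex with $L$-Lipschitz gradient on all of $H$. Then, by [16, Theorem 2.1.5],

$$f(y)-f(x)-\langle y-x\mid\nabla f(x)\rangle\ge\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 . \tag{4}$$

Let $z(\theta)$ minimize $f$ over $D(\theta)$, and let $u(\theta)=\nabla f(z(\theta))$. Inequality (4) and the two optimality conditions give

$$\|u(\theta)-u(\theta')\|^2\le L\langle z(\theta)-z(\theta')\mid u(\theta)-u(\theta')\rangle\le2LG\kappa\|\theta-\theta'\| . \tag{5}$$

Thus $u$ is well defined and Hölder continuous with exponent $1/2$. Under quadratic growth, the averaging formula fails exactly when this order is attained at $\theta^\star$.

**Theorem 2 (Characterization).** Let $f$ be as above, let $f_n=f$, and let Assumption 3 hold with nonsingular $\Sigma$. Consider the following statements.

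- (a) The parameter $\theta^\star$ is regular.
- (b) $\mathrm{RA}_n=\overline{\mathrm{BC}}_n+o_P(n^{-1/2})$.
- (c) $\|u(\theta)-u^\star\|=o(\|\theta-\theta^\star\|^{1/2})$ as $\theta\to\theta^\star$.

Then (a) implies (b), and (b) implies (c). If (P) has quadratic growth, all three are equivalent.

*Proof.* By Theorem 1, (a) implies (b). For $y\in D(\theta)$, convexity and the optimality of $z(\theta)$ give

$$f(z(\theta))-P^\star\le\langle y-x^\star\mid u(\theta)\rangle\le\ell(y)+\|u(\theta)-u^\star\|\,\|y-x^\star\| . \tag{6}$$

Under quadratic growth, $X^\star=\{x^\star\}$ and $\rho(t)=O(\sqrt t)$. So (6) shows that (c) implies (a).

Now suppose that (c) fails, and take $\theta^\star=0$. We exhibit an event on which the optimal gradient moves faster than the recursion can follow. By (5) and compactness of the unit sphere, there are a unit vector $v$ and $a>0$ such that

$$\|u(v/\sqrt n)-u^\star\|\ge3an^{-1/4}$$

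for infinitely many $n$. We consider only large $n$ of this kind.

For $\varepsilon\in(0,1/4)$, let $\chi$ equal $0$ on $[0,1-2\varepsilon]$, equal $1$ on $[1-\varepsilon,1]$, and be affine in between. Define the event

$$\Omega_n=\big\{\|n^{-1/2}k\theta_k-\chi(k/n)v\|\le\varepsilon\text{ for all }k\le n\big\}.$$

The law of $W$ has full support among continuous paths starting at zero, so $\liminf_n\mathbb P[\Omega_n]>0$.

Let $(1-\varepsilon)n\le k\le n$. On $\Omega_n$ we have $\|\sqrt n\,\theta_k-v\|\le3\varepsilon$, and (5) gives

$$\|u(\theta_k)-u(v/\sqrt n)\|^2\le6LG\kappa\varepsilon\, n^{-1/2}.$$

On $\Omega_n$ we also have $\sum_{i\le n}i\delta_i\le4\kappa\varepsilon n^{3/2}$, and hence $\bar\delta_{k-1}\le32\kappa\varepsilon n^{-1/2}$. Using (4), Lemma 1 and $\ell\ge-Gh(\cdot,D)$, we get

$$\tfrac1{2L}\|\nabla f(x_{k-1})-u^\star\|^2\le \mathrm{RA}_{k-1}-\ell(x_{k-1})\le2G\bar\delta_{k-1}+2L\Delta^2/k .$$

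Fix $\varepsilon$ so small that the norms in the last two displays are at most $an^{-1/4}$ for large $n$. Then $\|u(\theta_k)-\nabla f(x_{k-1})\|\ge an^{-1/4}$, so $b_k\ge a^2n^{-1/2}/(2L)$ by (4). These indices $k$ carry total weight at least $\varepsilon$ in $\bar b_n$. Hence (1) shows that on $\Omega_n$

$$\overline{\mathrm{BC}}_n-\mathrm{RA}_n\ge\frac{\varepsilon a^2}{2L}\,n^{-1/2}-\frac{2L\Delta^2}{n+1},$$

and (b) fails. ∎

**Genericity.** We return to objectives as in Assumption 1. For $c\in H$ put

$$f^c=f+\langle\,\cdot\mid c\rangle,\qquad V(\theta,c)=\min_{D(\theta)}f^c .$$

**Theorem 3 (Generic Regularity).** Let $D(\cdot)$ be any Lipschitz family. For Lebesgue-almost every $(\theta^\star,c)\in\Theta\times H$, the problem of minimizing $f^c$ over $D(\theta^\star)$ has quadratic growth, the function $V(\cdot,c)$ is differentiable at $\theta^\star$, and $\theta^\star$ is regular.

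*Proof.* The function $V$ is locally Lipschitz and concave in $c$. We discard two null sets.

First, consider the pairs $(\theta^\star,c)$ for which there are $x^\star\in E$ and $K>0$ with

$$V(\theta^\star,c+b)\ge V(\theta^\star,c)+\langle x^\star\mid b\rangle-K\|b\|^2\qquad\text{for all }b\in H. \tag{7}$$

They form a countable union of relatively closed sets. For each $\theta^\star$, Alexandrov's theorem gives (7) for almost every $c$ and small $b$. Lipschitz continuity in $c$ extends it to all $b$ after enlarging $K$. By Fubini's theorem, almost every pair satisfies (7). For $x\in D(\theta^\star)$, the choice $b=(x^\star-x)/(2K)$ yields

$$f^c(x)-V(\theta^\star,c)\ge\|x-x^\star\|^2/(4K).$$

So $x^\star$ is the unique solution, and quadratic growth holds.

Second, $\nabla_\theta V$ exists almost everywhere by Rademacher's theorem, and it is locally bounded. Lebesgue measure is doubling for the metric $\max\{\|\theta-\theta'\|^{1/2},\|c-c'\|\}$. In a doubling metric measure space, almost every point is a Lebesgue point of a given locally integrable function [17, Chapter 1]. We assume that $(\theta^\star,c)$ is such a point for $\nabla_\theta V$, with value $g$.

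Now rescale according to this metric, setting

$$F_t(v,b)=t^{-1}\big[V(\theta^\star+tv,\,c+\sqrt t\,b)-V(\theta^\star,c)-\sqrt t\,\langle x^\star\mid b\rangle\big].$$

On bounded sets, these functions are uniformly Lipschitz in $v$ for small $t$. By (7), they satisfy $-K\|b\|^2\le F_t(0,b)\le0$, so they are locally uniformly bounded. Since they are concave in $b$, they are locally uniformly Lipschitz in both variables.

The Lebesgue point property says that $\nabla_vF_t\to g$ in $L^1_{\rm loc}$ as $t\to0$. Every locally uniform subsequential limit $F$ therefore satisfies $F(v,b)-F(0,b)=\langle v\mid g\rangle$. By the Arzelà-Ascoli theorem, for every $M$,

$$V(\theta,c+b)-V(\theta^\star,c+b)=\langle\theta-\theta^\star\mid g\rangle+o(t) \tag{8}$$

uniformly over $\|\theta-\theta^\star\|\le t$ and $\|b\|\le M\sqrt t$. The case $b=0$ gives differentiability.

It remains to prove regularity, where now $u^\star=\nabla f^c(x^\star)$. Let $\|\theta-\theta^\star\|\le t$, and let $y\in D(\theta)$ satisfy $\|y-x^\star\|\le M\rho(t)=O(\sqrt t)$. Choose $b=\nabla f(x^\star)-\nabla f(y)$. Then $\|b\|=O(\sqrt t)$ and $\nabla f^{c+b}(y)=u^\star$. For every $x\in D(\theta^\star)$,

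$$f^{c+b}(x)\ge f^{c+b}(y)+\ell(x)-\ell(y)\ge V(\theta,c+b)-\ell(y).$$

Minimizing over $x$ and applying (8) at $b$ and at $0$ gives

$$\ell(y)\ge V(\theta,c+b)-V(\theta^\star,c+b)=V(\theta,c)-V(\theta^\star,c)+o(t),$$

uniformly in $\theta$ and $y$. This is regularity. ∎

### 3.4. Comments on the Assumptions

For domains described by smoothly parametrized inequalities, no perturbation is needed. The following result is proved in Appendix A.

**Proposition 1.** Let $D(\theta)=\{x\in E: g(x,\theta)\le0\}$, where $g$ has finitely many components, each convex in $x$, and both $g$ and its Jacobian $\nabla_\theta g$ are continuous. Suppose that $g(\tilde x,\theta^\star)<0$ for some $\tilde x\in E$, and that $D\cap\operatorname{aff}X^\star=X^\star$. Then the family is Lipschitz near $\theta^\star$, and $\theta^\star$ is regular. Moreover,

$$\min_{D(\theta)}f-P^\star=\varphi(\theta-\theta^\star)+o(\|\theta-\theta^\star\|), \tag{9}$$

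where $\varphi(v)=\min_{x\in X^\star}\max_{\lambda\in\Lambda}\lambda^\top\nabla_\theta g(x,\theta^\star)v$ and $\Lambda$ is the set of Lagrange multipliers.

The condition $D\cap\operatorname{aff}X^\star=X^\star$ holds if the solution is unique. By the identity theorem, it also holds whenever $f$ is real analytic.

**Remark 2 (Slow variation is needed).** On $\mathbb R^2$ let $f(\xi,\eta)=\xi^2/2+\eta$ and $D=[-1,1]\times\{0\}$. Let $D_k$ be the segment with endpoints $\pm(1,2(-1)^kk^{-1/2})$. These domains converge at rate $k^{-1/2}$ and are regular by the argument for (6), but they rock back and forth.

Start at $x_0=0$. By induction, $s_k=((-1)^{k+1},-2k^{-1/2})$, and the first coordinate of $x_k$ has modulus at most $1/k$. Thus $\mathrm{RA}_n\sim-\frac83n^{-1/2}$, whereas $\overline{\mathrm{BC}}_n=O(1/n)$.

**Remark 3 (Irregular parameters exist).** Let $f(\xi,\eta)=\xi^2+\eta$ and, for $|\theta|<1/4$,

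$$D(\theta)=\big\{(\xi,\eta):\max\{\xi^2,\sqrt{|\theta|}\,\xi+2|\theta|\}\le\eta\le1\big\}.$$

The second term of the maximum is active only for $-\sqrt{|\theta|}\le\xi\le2\sqrt{|\theta|}$. There its derivative in $|\theta|$ lies in $[3/2,3]$, so the family is Lipschitz. However, $u(\theta)=(-\sqrt{|\theta|},1)$. By Theorem 2, the averaging formula fails at $\theta^\star=0$. We do not identify the limit law at such parameters.

## 4. Limit Laws and Relative Efficiency

### 4.1. Limit Laws

**Theorem 4 (Joint Limit Law).** Let Assumption 3 hold and let $\theta^\star$ be regular. Suppose that (9) holds for some positively homogeneous function $\varphi$. Then, jointly for any finitely many $t\in(0,1]$,

$$\sqrt n\,\mathrm{BC}_n\Rightarrow\varphi(W_1),\qquad\sqrt n\,\mathrm{RA}_{\lfloor nt\rfloor}\Rightarrow Z_t:=\frac2{t^2}\int_0^t\varphi(W_s)\,ds .$$

*Proof.* The optimal value is Lipschitz in $\theta$, and hence so is $\varphi$. Put $e_k=\mathrm{BC}_k-\varphi(\theta_k-\theta^\star)$. The sequence $\sqrt k\,e_k$ is bounded in $L^2$ and tends to zero in probability, so it tends to zero in mean. It follows that $\bar e_n=o_P(n^{-1/2})$. Theorem 1 and homogeneity give

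$$\sqrt n\,\mathrm{RA}_{\lfloor nt\rfloor}=\frac{n^2}{A_{\lfloor nt\rfloor}}\cdot\frac1n\sum_{k\le nt}\varphi\big(n^{-1/2}k(\theta_k-\theta^\star)\big)+o_P(1).$$

Also $\sqrt n\,\mathrm{BC}_n=\varphi(\sqrt n(\theta_n-\theta^\star))+o_P(1)$. The continuous mapping theorem completes the proof. ∎

If $\varphi=\langle\,\cdot\mid g\rangle$ is linear, then $\varphi(W)=\sigma B$, where $\sigma^2=g^\top\Sigma g$ and $B$ is a standard Brownian motion. The variable $2\int_0^1B_s\,ds$ has variance $4/3$, and its covariance with $B_1$ is $1$. Together with Theorem 3, this proves the following result.

**Corollary 1 (The Factor $4/3$).** If $\varphi$ in Theorem 4 is linear, then

$$\sqrt n\,(\mathrm{BC}_n,\ \mathrm{RA}_n)\Rightarrow\sigma\big(N_1,\ N_1+N_2/\sqrt3\big),$$

where $N_1$ and $N_2$ are independent standard normal variables. For every Lipschitz family and almost every $(\theta^\star,c)$, this conclusion holds for the objective $f^c$ and all estimators satisfying Assumptions 1 and 3.

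### 4.2. Degenerate Problems

If $\varphi$ is nonlinear, the comparison changes. Write $\phi=\varphi\circ\Sigma^{1/2}$ and assume that $\phi\not\equiv0$. Let $a_j$ be the squared Gaussian $L^2$ norm of the degree-$j$ part of the Hermite expansion of $\phi$. We call

$$\mathcal R=\mathbb E[Z_1^2]\,/\,\mathbb E[\varphi(W_1)^2]$$

the *price of recursion*.

**Theorem 5 (Relative Efficiency).** In the setting of Theorem 4,

$$\mathbb E[Z_1]=\tfrac43\,\mathbb E[\varphi(W_1)],\qquad\mathbb E[Z_1^2]=\sum_{j\ge0}\frac{16}{3(3+j)}\,a_j . \tag{10}$$

Moreover, the following statements hold.

1. $\operatorname{Var}(Z_1)\le\frac43\operatorname{Var}(\varphi(W_1))$, with equality if and only if $\phi$ is linear.
2. $0<\mathcal R<16/9$, and neither bound can be improved.
3. If $\phi$ is convex or concave, then $\mathcal R\ge4/3$, with equality if and only if $\phi$ is linear.

*Proof.* Homogeneity gives $\mathbb E[\varphi(W_s)]=\sqrt s\,\mathbb E[\varphi(W_1)]$. For $s\le t$, homogeneity and Mehler's formula give

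$$\mathbb E[\varphi(W_s)\varphi(W_t)]=\sqrt{st}\,\sum_{j\ge0}a_j(s/t)^{j/2}.$$

Integrating these identities proves (10).

The coefficients in (10) decrease strictly and begin with $16/9$ and $4/3$. The term $j=0$ is the squared mean. Since a homogeneous affine function is linear, we obtain statement 1 and the inequalities in statement 2.

For sharpness, take $\Sigma=I$, $\theta^\star=0$, $f(x)=x$ and $D(\theta)=[\varphi(\theta),1]$ for small $\theta$. This realizes any Lipschitz positively homogeneous $\varphi$, and regularity is automatic for linear $f$. If $\varphi$ is the Euclidean norm on $\mathbb R^p$, then $a_0/\sum_ja_j\to1$ as $p\to\infty$, so $\mathcal R\to16/9$. If $p=2$ and $\varphi(v)=\|v\|\cos(m\arg v)$, then $\varphi$ is orthogonal to all polynomials of degree less than $m$, so $\mathcal R\le16/(3(3+m))$.

For statement 3 we may assume that $\phi$ is convex. With $N$ a standard normal vector, we claim that

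$$\sum_{j\ge0}(j-1)a_j=\mathbb E\|\nabla\phi(N)\|^2-\mathbb E[\phi(N)^2]\le0. \tag{11}$$

The equality is the standard Hermite identity. Subtracting a linear function from $\phi$ changes only $a_1$, so we may assume that $\phi\ge0$. Let $\gamma$ be the density of $N$. The distributional Laplacian of $\phi$ is nonnegative, and hence

$$0\ge\int\langle\nabla\phi\mid\nabla(\phi\gamma)\rangle=\mathbb E\|\nabla\phi(N)\|^2-\mathbb E\big[\phi(N)\langle N\mid\nabla\phi(N)\rangle\big].$$

Euler's identity $\langle v\mid\nabla\phi(v)\rangle=\phi(v)$ now gives (11). Finally,

$$\frac{16}{3(3+j)}\ge\frac43-\frac{j-1}3,$$

with equality only for $j=1$. Inserting this into (10) and using (11) proves statement 3. ∎

**Remark 4 (The recursion can win).** In Proposition 1, $\varphi$ is convex if the solution is unique and concave if the multiplier is unique. If neither is unique, then $\mathcal R<1$ is possible, even for a linear program.

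Let $\theta^\star=0\in\mathbb R^2$ and $\Sigma=I$. For the parameter $\theta=(v_1,v_2)$, minimize $y\in[-1,1]$ subject to

$$\xi\ge0,\qquad \xi_1+\xi_2=1,\qquad v_i\xi_i-\beta(v_1+v_2)\le y\quad(i=1,2).$$

Then $\varphi(v)=\psi(v)-\beta(v_1+v_2)$, where $\psi(v)=v_1v_2/(v_1+v_2)$ if $v_1v_2>0$ and $\psi(v)=0$ otherwise. The function $\psi$ is odd, symmetric and nonlinear. For $\beta=\mathbb E[N_1\psi(N)]$ we get $a_0=a_1=a_2=0$, and therefore $\mathcal R\le8/9$.

### 4.3. Inference from the Iterates

Algorithm 1 does not compute the gradient $g$ that determines $\sigma$. Confidence intervals are available without it. Fix $m\ge2$, put $t_j=j/m$, and record the vector $y=(f(x_{\lfloor nt_j\rfloor}))_{j=1}^m$. Let $Q$ be the symmetric matrix with

$$Q_{ij}=\frac2{t_j}\Big(1-\frac{t_i}{3t_j}\Big)\qquad\text{for } i\le j.$$

With $q=\mathbf 1^\top Q^{-1}\mathbf 1$, define

$$\hat P=\frac{\mathbf 1^\top Q^{-1}y}{q},\qquad\hat S^2=\frac{(y-\hat P\mathbf 1)^\top Q^{-1}(y-\hat P\mathbf 1)}{(m-1)q}.$$

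**Corollary 2.** In the setting of Corollary 1, let $f$ be known and $\sigma>0$. Then $\sqrt n(\hat P-P^\star)$ has a centered normal limit with variance at most $(1+\frac1{2m})\sigma^2$. Moreover, $(\hat P-P^\star)/\hat S$ converges in distribution to Student's $t$ with $m-1$ degrees of freedom.

The proof is in Appendix A. For example, ten stored objective values reduce the excess variance from $33\%$ to at most $5\%$, with no further oracle calls.

## 5. Examples

### 5.1. Simple Example: A Moment-Based Interval

Section 5.1 of [1] minimizes $f(x)=(x-2)^2$ over $D=[0,1]$. The domain is estimated from uniform samples by $D_n=[\hat\mu_n-\sqrt3\,\hat\sigma_n,\ \hat\mu_n+\sqrt3\,\hat\sigma_n]$, where $\hat\mu_n$ and $\hat\sigma_n^2$ are the empirical mean and variance.

Let $\theta$ consist of the first two moments. Near $\theta^\star$, the solution is the right endpoint and depends smoothly on $\theta$. So $\theta^\star$ is regular by Theorem 2. For a uniform sample $Y$, the influence function of this endpoint is

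$$(Y-\tfrac12)+3\big((Y-\tfrac12)^2-\tfrac1{12}\big),$$

which has variance $2/15$. Since $f'(1)=-2$, Corollary 1 and Remark 1(ii) give

$$\sqrt n\,\mathrm{BC}_n\Rightarrow\mathcal N(0,\tfrac8{15}),\qquad\sqrt n\,\mathrm{RA}_n\Rightarrow\mathcal N(0,\tfrac{32}{45}).$$

### 5.2. Distributionally Robust Linear Quadratic Control

Let $C=(C_i)$ collect the positive definite covariance matrices of the independent Gaussian noise terms in a linear quadratic control problem. Let $F(Y)$ be the optimal control cost under covariances $Y$. On positive definite tuples, $F$ is concave and rational. By [18] (see also [1, Section 5.2]), the optimal robust cost over Wasserstein balls with radii $\varrho_i>0$ is

$$J(C)=\max\{F(Y): d_G(C_i,Y_i)\le\varrho_i\ \text{ and }\ Y_i\succeq\lambda_{\min}(C_i)I\ \text{ for all }i\}. \tag{12}$$

Here $d_G(C_i,Y_i)=\min_U\|C_i^{1/2}-Y_i^{1/2}U\|_F$, with $U$ orthogonal, is the Gelbrich distance. Its square is jointly convex and is smooth on positive definite pairs [19].

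We estimate $C$ by empirical second moments. Their eigenvalues are clipped to a compact subinterval of $(0,\infty)$ whose interior contains the spectra of all $C_i$. We then run Algorithm 1 on $-F$ and the corresponding domains in (12).

**Theorem 6.** The function $J$ is differentiable at $C$, and the iterates satisfy

$$\sqrt n\,\big(F(x_n)-J(C)\big)\Rightarrow\mathcal N\big(0,\tfrac43\sigma^2\big),\qquad\sigma^2=2\sum_i\operatorname{tr}\big((\nabla_iJ(C)\,C_i)^2\big).$$

Solving each estimated problem exactly gives the variance $\sigma^2$.

*Proof.* For small $\varepsilon$, all domains lie in $E=\{Y:\varepsilon I\preceq Y_i\preceq\varepsilon^{-1}I\text{ for all }i\}$. Consider the constraints

$$d_G(C_i,Y_i)^2-\varrho_i^2\le0,\qquad \tau_i-\lambda_{\min}(Y_i)\le0,$$

with parameter $(C,\tau)$. At $\tau_i=\lambda_{\min}(C_i)$, the point $Y_i=C_i+\eta I$ is strictly feasible for small $\eta>0$. As $F$ is analytic, Proposition 1 applies.

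Local Lipschitz continuity and regularity survive the Lipschitz substitution $\tau_i=\lambda_{\min}(C_i)$. The argument works at every positive definite tuple, so the family is Lipschitz on a neighborhood of the compact convex clipping set. Clipping is the Frobenius projection onto that set, so Assumption 3 holds.

It remains to prove differentiability. If a positive definite $Y$ satisfies the Gelbrich constraints, then its Gaussian law belongs to the Wasserstein ambiguity set, so $F(Y)\le J(C)$. We may therefore replace the eigenvalue bounds in (12) by $Y_i\succ0$ without changing the value. Joint convexity of $d_G^2$ then shows that $J$ is concave.

Write a maximizer in (12) as $Y_i^\star=(C_i^{1/2}+R_i)(C_i^{1/2}+R_i)^\top$ with $\|R_i\|_F\le\varrho_i$. For $\tilde C$ near $C$, the matrices

$$Y_i(\tilde C)=(\tilde C_i^{1/2}+R_i)(\tilde C_i^{1/2}+R_i)^\top$$

are positive definite and satisfy $d_G(\tilde C_i,Y_i(\tilde C))\le\varrho_i$. Hence $F(Y(\cdot))$ is a smooth minorant of $J$ that touches it at $C$. A concave function with such a minorant is differentiable there.

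Corollary 1 now applies. The formula for $\sigma^2$ is the variance of a sum of independent Gaussian quadratic forms. ∎

## A. Additional Proofs

### A.1. Proofs of Section 3

*Proof of Proposition 1.* Near $\theta^\star$, the point $\tilde x$ is strictly feasible with a uniform margin, and $g$ is Lipschitz in $\theta$ uniformly over $E$. So moving a point of $D(\theta)$ a fraction $O(\|\theta-\theta'\|)$ of the way to $\tilde x$ produces a point of $D(\theta')$. This proves Lipschitz continuity. Strict feasibility also makes $\Lambda$ nonempty and compact, so $\varphi$ is continuous.

Let $t_i\downarrow0$ and $v_i\to v$. Put $\vartheta_i=\theta^\star+t_iv_i$ and $e_i=\min_{D(\vartheta_i)}f-P^\star$. Let $y_i\in D(\vartheta_i)$ satisfy $h(y_i,\operatorname{aff}X^\star)\to0$. We show that

$$\limsup_i e_i/t_i\le\varphi(v)\le\liminf_i\ell(y_i)/t_i . \tag{13}$$

By compactness of the unit ball, (13) implies regularity. It also implies (9): if $y_i$ minimizes $f$ over $D(\vartheta_i)$, then $h(y_i,X^\star)\to0$ and $\ell(y_i)\le e_i$.

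For the right inequality, pass to a subsequence attaining the lower limit along which $y_i\to y$. Then $y\in D\cap\operatorname{aff}X^\star=X^\star$. Let $\lambda\in\Lambda$. The point $x^\star$ minimizes $f+\lambda^\top g(\cdot,\theta^\star)$ over $E$. Since $f$ is differentiable, it also minimizes $\ell+\lambda^\top g(\cdot,\theta^\star)$, with value zero. Therefore

$$\ell(y_i)\ge\lambda^\top\big(g(y_i,\vartheta_i)-g(y_i,\theta^\star)\big)=t_i\,\lambda^\top\nabla_\theta g(y,\theta^\star)v+o(t_i).$$

Maximizing over $\lambda$ proves the right inequality.

For the left inequality, let $\pi(w)=\min\{f(x):x\in E,\ g(x,\theta^\star)+w\le0\}$. This convex function is finite near zero, and $\partial\pi(0)=\Lambda$. Fix $x\in X^\star$ and $\eta>0$, and put $w=\nabla_\theta g(x,\theta^\star)v+\eta\mathbf 1$. For small $\tau>0$, let $x^\tau$ attain $\pi(\tau w)$.

The points $x^{(i)}=x+(t_i/\tau)(x^\tau-x)$ tend to $x$. For large $i$, convexity gives $g(x^{(i)},\theta^\star)\le-t_iw$, and so $g(x^{(i)},\vartheta_i)\le-t_i\eta\mathbf 1+o(t_i)\le0$. Hence

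$$\limsup_ie_i/t_i\le\big(\pi(\tau w)-P^\star\big)/\tau .$$

As $\tau\to0$, the right side tends to $\max_{\lambda\in\Lambda}\lambda^\top w$. Letting $\eta\to0$ and minimizing over $x\in X^\star$ proves the left inequality. ∎

### A.2. Proofs of Section 4

*Proof of Corollary 2.* For $s\le t$, the covariance of $\int_0^sB$ and $\int_0^tB$ is $s^2t/2-s^3/6$. So Theorem 4 gives $\sqrt n(y-P^\star\mathbf 1)\Rightarrow\mathcal N(0,\sigma^2Q)$. The matrix $Q$ is nonsingular, because $\int_0^{t_j}B=\int_0^1(t_j-s)_+\,dB_s$ and these kernels are linearly independent.

The statistics $\hat P$ and $\hat S$ are the generalized least squares estimate and its standard error in this Gaussian location model. The continuous mapping theorem therefore gives the Student limit and the normal limit, the latter with variance $\sigma^2/q$.

By the Gauss-Markov theorem, $\sigma^2/q$ is at most the variance of any affine combination of $Z_{t_1},\dots,Z_{t_m}$. With $\varepsilon=1/m$, take

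$$\frac{Z_1-(1-\varepsilon)^2Z_{1-\varepsilon}}{1-(1-\varepsilon)^2}=\frac{2\sigma}{\varepsilon(2-\varepsilon)}\int_{1-\varepsilon}^1B_s\,ds .$$

Its variance is $\sigma^2(1-2\varepsilon/3)/(1-\varepsilon/2)^2$, which is at most $\sigma^2(1+\varepsilon/2)$. ∎
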